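# Double Sampling for Robust Reinforcement Learning with Deterministic Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which physical disturbances the double-sampling (DS) uncertainty set protects against when it is applied to a deterministic simulator with injected noise. As the time step shrinks, the DS value approaches the worst-case value over an explicit convex set of disturbances, so the noise can be designed to emulate a prescribed set. We determine how well this can be done. For symmetric polytopes with $N$ pairs of facets, $m$ draws, $\ell_\infty$ radius $\delta$, and noise that restarts every $\tau$ steps, the optimal worst-case approximation factor is
$$
\Theta\left(1+\sqrt{\frac{N}{\tau\log(1+m^2\delta^2)+\log(2+\tau m\delta)}}\right),
$$
with universal constants. In particular, white noise needs exponentially many draws to emulate an intersection of two cubes within a constant factor. Two draws suffice for every such polytope if the noise is a suitable random walk with memory $O(N/\delta^2)$.

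## 1 Introduction

A policy trained in a simulator must tolerate forces that the simulator omits. Robust Markov decision processes (RMDPs) model such errors by an uncertainty set of transition kernels [9, 16], but minimizing over this set is hard when the state space is large. Zhou et al. [23] proposed double sampling (DS) for this purpose. The simulator draws $m$ successors of the current state, and an adversary reweights them within radius $\delta$. The resulting robust Bellman operator has an unbiased estimate that uses only $m$ evaluations of the critic.

Many physics simulators are deterministic. The $m$ successors then coincide, and DS has no effect. The DS experiments in [23] therefore inject uniform actuation noise, take $m=2$, and test the learned policy on physically perturbed systems. The theory in [23] treats the noisy simulator as given. It does not say which physical perturbations are covered, or how the noise should be chosen.

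A designer usually starts from a set $K$ of disturbances, described for instance by bounds on joint torques and on end-effector forces. This suggests the question studied here:

> *Can the injected noise be chosen so that DS protects against $K$, and against little more than $K$? How many draws does this take?*

**Summary of Contributions:** $(i).$ We associate a convex set $P$ of disturbances with each noise generator. The DS value converges to the worst-case value over $P$, which turns noise design into the problem of approximating $K$ by $P$ (Section 3).

$(ii).$ We solve this problem for symmetric polytopes in the minimax sense, up to universal constants and for all values of $N,m,\delta,\tau$ (Section 4). The lower bound allows noise of arbitrary distribution and amplitude. It follows from a Gaussian width inequality for nested worst-case expectations (Section 5).

$(iii).$ We construct generators that attain the bound (Section 6). The main one is a random walk that slows down near the boundary of $K$. It replaces exponentially many draws by two draws and linear memory.

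Proofs are in Appendices A–D, and earlier work is discussed in Appendix E.

## 2 Preliminaries

**Notations:** $|\cdot|$ is the Euclidean norm, $\Delta_{[m]}$ is the simplex on $[m]=\{1,\dots,m\}$, and logarithms are natural. Sums and expectations of sets are Minkowski sums. A compact convex $P\subset\mathbb R^d$ has support function $\sigma_P(y)=\max_{x\in P}\langle y,x\rangle$ and Gaussian width $w(P)=\mathbb E\,\sigma_P(g)$, where $g\sim\mathcal N(0,I_d)$. Unless stated otherwise, $c,C>0$ are universal constants.

**Double sampling:** Fix $m\ge2$ and $0<\delta\le1-1/m$, and let
$$
A=\{\alpha\in\Delta_{[m]}:\ |\alpha_i-1/m|\le\delta\ \text{ for all } i\}.
$$
The DS set around a nominal law $p$ consists of the laws obtained by drawing $s'_1,\dots,s'_m$ i.i.d. from $p$ and selecting one of them with probabilities $\alpha(s'_{1:m})\in A$. The worst-case expectation of $V$ is $\mathbb E\min_{\alpha\in A}\sum_i\alpha_iV(s'_i)$.

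For $m=2$ this equals $\mathbb EV(s')-\delta\,\mathbb E|V(s'_1)-V(s'_2)|$, the rule implemented in [23]. For $\delta=1-1/m$ the adversary takes the worst of the $m$ draws. Throughout, we write
$$
\rho=m\delta,\qquad \kappa=\log(1+\rho^2),\qquad \mathcal I=\tau\kappa+\log(2+\tau\rho).
$$

**Deterministic simulator:** Fix a deterministic feedback policy. With time step $h$ and disturbance $u_k\in\mathbb R^d$, the closed loop is
$$
s_{k+1}=s_k+h\big(f(s_k)+B(s_k)u_k\big). \tag{1}
$$
We assume that $f$, $B$ and the reward $r\in[0,1]$ are bounded and Lipschitz. The return is $(1-\gamma)\sum_k\gamma^kr(s_k)$ with $\gamma=e^{-h}$. For a compact convex $K$, let $V_K$ be the infimum of the return over sequences $u_k\in K$.

**Definition 1 (Noise generator).** A generator with memory $\tau\ge1$ is a finite rooted tree whose leaves have depth $\tau$. Each inner node has a nominal law on its children, and each non-root node has an output in $\mathbb R^d$. At each simulator step, the generator moves to a random child and injects that child's output. After $\tau$ steps it returns to the root.

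White noise is the case $\tau=1$. The size of the tree and of the outputs is unrestricted. The pair (physical state, node) is the state of a stochastic simulator. We write $V_{\rm DS}$ for its robust value under DS, started at the root.

## 3 Disturbance Sets Emulated by Double Sampling

An adversary chooses, at each node, a law on the children from the DS set. The *emulated set* of the generator is
$$
P=\Big\{\mathbb E_Q\Big[\tfrac1\tau\textstyle\sum_{t=1}^\tau u_t\Big]:\ Q\text{ is the path law under some adversary}\Big\}.
$$
It can be computed by dynamic programming. Define
$$
A(P_1,\dots,P_m)=\bigcup_{\alpha\in A}\sum_i\alpha_iP_i .
$$
For a leaf $v$, let $P_v$ be the single point given by the average output along its path. For an inner node, let
$$
P_v=\mathbb E\,A(P_{v_1},\dots,P_{v_m}), \tag{2}
$$
where $v_1,\dots,v_m$ are i.i.d. nominal children of $v$. Taking support functions in (2) gives the DS Bellman recursion for a linear terminal payoff. Hence $P$ is the polytope at the root.

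**Proposition 1 (Emulation).** *If $\tau h\le1$, then for every $T\ge0$,*
$$
|V_{\rm DS}-V_P|\le C_1e^{C_1T}\sqrt{\tau h}+e^{-T},
$$
*where $C_1$ depends only on the bounds and Lipschitz constants of $f,B,r$ and on the largest output norm. Moreover, let $K$ be a symmetric convex body and $D\ge1$. Then*
$$
V_{DK}-o(1)\ \le\ V_{\rm DS}\ \le\ V_K+o(1)\qquad(h\to0) \tag{3}
$$
*holds for every system (1) if and only if $K\subseteq P\subseteq DK$.*

The right inequality in (3) says that the DS value is a performance guarantee against disturbances in $K$. The left one limits how conservative this guarantee is. The error bound is uniform over any class of policies with common Lipschitz constants.

For example, two draws of centered white noise give $\sigma_P(y)=\delta\,\mathbb E|\langle y,u-u'\rangle|$, so $P$ is a zonotope. If $u$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$, then $\sigma_P(y)$ lies between $\delta\|y\|_1/d$ and $2\delta\|y\|_1/d$. A cube is therefore emulated within a factor of two.

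Rescaling the outputs rescales $P$, which motivates the following definition.

**Definition 2 (Distortion).** $D(P,K)=\inf\{D:\ K\subseteq tP\subseteq DK\text{ for some }t>0\}$.

## 4 Optimal Distortion

Let $\mathcal K_N$ be the family of bounded sets
$$
K=\{x\in\mathbb R^d:\ |\langle a_j,x\rangle|\le1,\ j\in[N]\},
$$
in any dimension $d$. Let $D^*=\sup_{K\in\mathcal K_N}\inf D(P,K)$, where the infimum is over generators with memory $\tau$.

**Theorem 1 (Optimal distortion).** *For all $N,\tau\ge1$, $m\ge2$ and $0<\delta\le1-1/m$,*
$$
c\Big(1+\sqrt{N/\mathcal I}\Big)\ \le\ D^*\ \le\ C\Big(1+\sqrt{N/\mathcal I}\Big).
$$

The main special cases are as follows.

| Rule | Noise | Order of $D^*$ |
|---|---|---|
| two draws, any radius | white | $\sqrt N$ |
| worst of $m$ draws | white | $1+\sqrt{N/\log m}$ |
| worst of $m$ draws | memory $\tau$ | $1+\sqrt{N/(\tau\log m)}$ |
| two draws, radius $\delta$ | memory $\tau$ | $1+\sqrt{N/(\tau\delta^2+\log(2+\tau\delta))}$ |

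Draws enter only through their logarithm, while memory enters linearly. One may read $\mathcal I$ as the amount of information that the adversary can pass to the generator before it restarts. The first term is of the order of the relative entropy available in $\tau$ steps. The second term matters only when $\rho$ is small.

The same arguments settle the corresponding question for the *depth* of polytopes [1, 21]. Points have depth zero. A polytope has depth at most $\tau$ if it is a finite Minkowski sum of sets $\operatorname{conv}(P'\cup P'')$, with $P',P''$ of depth at most $\tau-1$.

**Corollary 1 (Approximation depth).** *Every $K\in\mathcal K_N$ has distortion at most $C(1+\sqrt{N/\tau})$ from some polytope of depth at most $\tau$. For some $K\in\mathcal K_N$, every such polytope has distortion at least $c(1+\sqrt{N/\tau})$.*

## 5 Limits of Emulation

Let $\mathcal C_0$ be the family of one-point sets. Let $\mathcal C_{t+1}$ consist of the finite Minkowski averages of sets $A(P_1,\dots,P_m)$ with $P_i\in\mathcal C_t$. By (2), every emulated set belongs to $\mathcal C_\tau$.

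Fix vectors $y_1,\dots,y_n$ such that
$$
|x|\le\sum_j|\langle y_j,x\rangle|\qquad\text{for all }x\in\mathbb R^d, \tag{4}
$$
and let $R(P)=\sum_j\big(\sigma_P(y_j)+\sigma_P(-y_j)\big)$ be the total width of $P$ in these directions.

**Theorem 2 (Width inequality).** *Every $P\in\mathcal C_\tau$ satisfies $w(P)\le8\sqrt{\mathcal I}\,R(P)$.*

The difficulty is that the outputs can be much larger than $P$, because they can cancel in expectation. A union bound over the adversary's choices therefore does not control $w(P)$ in terms of the size of $P$. The proof follows two quantities down the tree: the posterior law of a Gaussian direction that the adversary is pursuing, and the relative position of the conditional mean inside the bounding slabs of $P_v$. Both are unchanged by translating the outputs.

Kashin's theorem [11] gives a constant $c_0>0$ and, for each $d$, an orthogonal matrix $O$ such that $\|x\|_1+\|Ox\|_1\ge c_0\sqrt d\,|x|$ for all $x$. Let
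$$
K_d=\{x:\ \|x\|_\infty\le1,\ \|Ox\|_\infty\le1\}\in\mathcal K_{2d}.
$$

**Corollary 2 (Two cubes).** *Every $P\in\mathcal C_\tau$ satisfies $D(P,K_d)\ge\frac{c_0}{160}\sqrt{d/\mathcal I}$.*

Each of the two cubes can be emulated with two draws of white noise. Their intersection requires $e^{\Omega(d)}$ draws. The definition of DS in [23] allows any divergence between $\alpha$ and the uniform weights, and this freedom does not help white noise.

**Proposition 2 (Any divergence).** *Let $\tau=1$, and replace $A$ by any nonempty compact convex subset of $\Delta_{[m]}$. Then $w(P)\le\sqrt{2\log m}\,R(P)$, and hence $D(P,K_d)\ge c\sqrt{d/\log m}$.*

## 6 Noise Design

Fix $K\in\mathcal K_N$. For $\omega\in(0,\infty)^N$, let $T_\omega x=(\langle a_j,x\rangle/\omega_j)_{j\in[N]}$. The first ingredient is a noise law that respects all $N$ constraints and is spread out in every direction.

**Lemma 1 (Noise law).** *For each $\omega$ and each integer $k\ge2$, there is a finitely supported symmetric law $\mu_{\omega,k}$ on $\{x:\|T_\omega x\|_\infty\le1\}$ with the following property. If*
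$$
\|T_\omega v\|_\infty\le1\quad\text{and}\quad|T_\omega v|^2\le\log k, \tag{5}
$$
*then i.i.d. draws $\xi_i\sim\mu_{\omega,k}$ satisfy $\mathbb E\max_{i\le k}\langle y,\xi_i\rangle\ge\langle y,v\rangle/100$ for all $y$.*

Algorithm 1 takes steps from this law, scaled to the current distance from each facet. It also moves the facets outward slowly, which compensates for the drift that the adversary adds. The generator's state is only $(t,x_t)$, so a critic needs $d+1$ additional inputs.

---

**Algorithm 1: Boundary-Adapted Walk**

**Input:** $a_{1:N},\ m,\ \delta,\ \tau$

**Initialize:** $x_0=0$, $\ \bar\rho=\min(1,\rho)$, $\ k=\max(2,\lfloor1+\rho\rfloor)$, $\ \eta=\frac1{6\sqrt\tau}$, $\ b=\min\Big(\bar\rho\sqrt{\tfrac{\log k}N},\ \tfrac1{\sqrt\tau}\Big)$

**For** $t=0,\dots,\tau-1$:

1. Set $\omega_{t,j}=\max\{b,\ 1+t\eta b-|\langle a_j,x_t\rangle|\}$ for $j\in[N]$.
2. Draw $\xi_{t+1}\sim\mu_{\omega_t,k}$ and set $x_{t+1}=x_t+\eta\,\xi_{t+1}$.
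3. Inject $u_{t+1}=x_{t+1}$.

---

**Theorem 3 (Guarantee for the walk).** *All outputs of Algorithm 1 lie in $\frac76K$, and its emulated set satisfies*
$$
c\min\Big(1,\sqrt{\tau\kappa/N}\Big)K\ \subseteq\ P\ \subseteq\ \tfrac76K .
$$

A second generator attains the other term of $\mathcal I$. Its outputs are very large, so its role is only to show that this term cannot be removed from the lower bound.

**Proposition 3 (Small radius).** *If $\rho<1$, some generator with memory $\tau$ has $D(P,K)\le C\big(1+\sqrt{N/\log(2+\tau\rho)}\big)$.*

## 7 Conclusion and Future Works

On a deterministic simulator with a small time step, double sampling solves a robust control problem whose disturbance set is determined by the injected noise. We found the optimal accuracy with which this set can match a symmetric polytope. In the worst case, adding draws helps little and adding memory to the noise helps exponentially more.

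The results concern the objective that DS defines, and do not bound the cost of learning it. Their control interpretation requires Lipschitz closed loops and a small value of $\tau h$. Two extensions remain open: Markov noise that mixes without restarting, and general divergences when both $m>2$ and $\tau>1$.

## Appendix A: Emulation Analysis

**Proof of Proposition 1.** In this proof, constants may depend on the quantities listed in the proposition. Let $H=\tau h$, and divide time into blocks of $\tau$ steps.

Fix an adversary. Let $\mathcal G_j$ be the history at the start of block $j$, and let $\bar u_j$ be the average disturbance in that block. Then $v_j=\mathbb E[\bar u_j\mid\mathcal G_j]$ belongs to $P$. Let $\tilde s$ solve (1) from the same initial state, with constant disturbance $v_j$ in block $j$. Put $e_j=s_{j\tau}-\tilde s_{j\tau}$.

Both trajectories move by $O(H)$ within a block, so
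$$
e_{j+1}=e_j+Hq_j+HB(s_{j\tau})(\bar u_j-v_j)+O(H^2),
$$
where $q_j$ is $\mathcal G_j$-measurable and $|q_j|\le C|e_j|$. The third term has conditional mean zero. Hence
$$
\mathbb E|e_{j+1}|^2\le(1+CH)\,\mathbb E|e_j|^2+CH^2,
$$
and so $\mathbb E|s_k-\tilde s_k|\le Ce^{CT}\sqrt H$ whenever $kh\le T$. Later times have total weight at most $e^{-T}$. The two expected returns thus differ by at most the claimed error. Every realization of $\tilde s$ has return at least $V_P$, which gives the lower bound on $V_{\rm DS}$.

Conversely, take any sequence of disturbances in $P$. Its block averages $v_j$ lie in $P$, so some adversary has conditional block means $v_j$. Apply the estimate above to this adversary, and again to the given sequence, for which $\bar u_j=v_j$. This gives the upper bound on $V_{\rm DS}$.

The inclusions now imply (3) by monotonicity. For the reverse implication, fix $y\ne0$ and take $f=0$, $B=I$, $s_0=0$, and $r(s)$ equal to $1-\langle y,s\rangle$ clipped to $[0,1]$. For any compact convex $S$,
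$$
V_S\to\int_0^\infty e^{-t}\big(1-t\,\sigma_S(y)_+\big)_+\,dt .
$$
The limit is strictly decreasing in $\sigma_S(y)_+$, and $\sigma_K(y)>0$. Thus (3) forces $\sigma_K(y)\le\sigma_P(y)\le D\sigma_K(y)$. ∎

## Appendix B: Lower Bound Analysis

**Setting:** For a polytope $P$, let $U_j=\sigma_P(y_j)$, $L_j=-\sigma_P(-y_j)$ and $W_j=U_j-L_j$, so that $R=R(P)=\sum_jW_j$. For $x\in P$, define $\theta_j\in[0,1]$ by
$$
\langle y_j,x\rangle=\theta_jU_j+(1-\theta_j)L_j,
$$
with $\theta_j=0$ if $W_j=0$. The potential is
$$
\Phi_P(x)=\sum_jW_j\theta_j(1-\theta_j)\in[0,R/4].
$$
For points $x_i\in P_i$, we write $U_{ij},L_{ij},W_{ij},\theta_{ij},R_i$ for the corresponding quantities. Let $\alpha_-=(1/m-\delta)_+$ and $\alpha_+=1/m+\delta$ be the coordinate bounds that define $A$.

### B.1 One-Step Geometry

**Lemma 2.** *Let $\beta$ be a probability vector with $\sum_i\beta_iP_i\subseteq P$. Let $x_i\in P_i$, $x=\sum_i\beta_ix_i$, and $\Gamma_i=\sum_jW_{ij}(\theta_{ij}-\theta_j)^2$. Then*
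$$
\sum_i\beta_i\big(\Phi_{P_i}(x_i)+\Gamma_i\big)\le\Phi_P(x).
$$

*Proof.* The inclusion gives $\sum_i\beta_iL_{ij}\ge L_j$ and $\sum_i\beta_iU_{ij}\le U_j$. Equivalently,
$$
\sum_i\beta_iW_{ij}\theta_{ij}\le W_j\theta_j,\qquad \sum_i\beta_iW_{ij}(1-\theta_{ij})\le W_j(1-\theta_j).
$$
Multiply these by $(1-\theta_j)^2$ and $\theta_j^2$ respectively, and add. Use the identity $t(1-\theta)^2+(1-t)\theta^2=t(1-t)+(t-\theta)^2$ on both sides, and sum over $j$. ∎

**Lemma 3.** *Let $P=A(P_1,\dots,P_m)$. There are numbers $e_i^+,e_i^-\ge0$, with $e_i=e_i^++e_i^-$, such that the following hold.*

*(a) For every $\alpha\in A$,*
$$
R-\sum_i\alpha_iR_i=\sum_i\big[(\alpha_+-\alpha_i)e_i^++(\alpha_i-\alpha_-)e_i^-\big].
$$

*(b) For every $\beta\in A$, with $S=R-\sum_i\beta_iR_i\ge0$,*
$$
(\alpha_+-\alpha_-)\sum_ie_i\le(2+\rho)(S+\rho R).
$$

*(c) For $\beta\in A$ and $x_i,\Gamma_i$ as in Lemma 2, there is an index $i^*$ such that*
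$$
|x_i-x_{i^*}|\le2e_i+2\sqrt{R_i\Gamma_i}\qquad\text{for all }i.
$$

*Proof.* (a) We have $U_j=\max_{\alpha\in A}\sum_i\alpha_iU_{ij}$. A maximizer is given by a threshold $z_j$: it has weight $\alpha_+$ where $U_{ij}>z_j$, and weight $\alpha_-$ where $U_{ij}<z_j$. Since weights sum to one, every $\alpha\in A$ satisfies
$$
U_j-\sum_i\alpha_iU_{ij}=\sum_i\big[(\alpha_+-\alpha_i)(U_{ij}-z_j)_++(\alpha_i-\alpha_-)(z_j-U_{ij})_+\big].
$$
Apply the same argument to $-L_{ij}$, with threshold $-z'_j$, and sum both identities over $j$. This gives (a) with
$$
e_i^+=\sum_j\big[(U_{ij}-z_j)_++(z'_j-L_{ij})_+\big],\qquad e_i^-=\sum_j\big[(z_j-U_{ij})_++(L_{ij}-z'_j)_+\big].
$$

(b) Part (a) at the uniform weights gives $\frac1m\sum_iR_i\le R$, and also
$$
\min(\delta,1/m)\sum_ie_i\le R-\tfrac1m\sum_iR_i\le S+\delta\sum_iR_i\le S+\rho R .
$$
Moreover, $\alpha_+-\alpha_-=\delta+\min(\delta,1/m)\le(2+\rho)\min(\delta,1/m)$.

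(c) Put $p_j=\theta_jz_j+(1-\theta_j)z'_j$. Then
$$
\langle y_j,x_i\rangle-p_j=\theta_j(U_{ij}-z_j)+(1-\theta_j)(L_{ij}-z'_j)+W_{ij}(\theta_{ij}-\theta_j).
$$
By Cauchy–Schwarz, $\sum_j|\langle y_j,x_i\rangle-p_j|\le e_i+\sqrt{R_i\Gamma_i}$. Let $i^*$ minimize the right side. The claim follows from (4) and the triangle inequality. ∎

### B.2 Induction over the Tree

Call a probability measure $\pi$ on $\mathbb R^d$ *admissible* if it has a bounded density with respect to $\mathcal N(0,I)$. For $g\sim\pi$, let $\bar g=\mathbb E_\pi g$ and
$$
J(\pi)=\mathrm{KL}\big(\pi\,\|\,\mathcal N(\bar g,I)\big)<\infty.
$$

Fix $\lambda>0$. We say that a polytope $P$ has property $\mathsf H(k)$ if, for every admissible $\pi$ and every measurable $x:\mathbb R^d\to P$ taking finitely many values,
$$
\mathbb E_\pi\langle g-\bar g,x(g)\rangle\ \le\ \lambda\,\Phi_P(\mathbb E_\pi x)+\frac{2R(P)}\lambda\big(J(\pi)+\lambda^2+k\big). \tag{6}
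$$

One-point sets have $\mathsf H(k)$ for every $k$. Finite Minkowski averages preserve $\mathsf H(k)$. To see this, decompose each value of $x$ among the summands. The left side of (6) and $R$ are linear in the summands, and Lemma 2 handles $\Phi$. It remains to treat the adversary's choice.

**Lemma 4.** *Let $\varepsilon=2(2+\rho)e^{-\lambda^2/2}$ and $k\ge\varepsilon$. If $P_1,\dots,P_m$ have $\mathsf H(k)$, then $P=A(P_1,\dots,P_m)$ has $\mathsf H(k+3\kappa+\varepsilon\rho)$.*

*Proof.* Expectations are under $\pi$ unless indicated. Write $x(g)=\sum_i\alpha_i(g)x_i(g)$, where $\alpha(g)\in A$ and $x_i(g)\in P_i$ take finitely many values.

Let $\beta=\mathbb E\alpha\in A$. Define the admissible posteriors $d\pi_i=(\alpha_i/\beta_i)\,d\pi$, and let
$$
\bar g_i=\mathbb E_{\pi_i}g,\qquad \bar x_i=\mathbb E_{\pi_i}x_i,\qquad G_i=\mathbb E[\alpha_i\cdot(g-\bar g)]=\beta_i(\bar g_i-\bar g).
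$$
If $\beta_i=0$, take $\pi_i=\pi$. Then $\mathbb Ex=\sum_i\beta_i\bar x_i$ and $\sum_iG_i=0$. We apply Lemmas 2 and 3 to the points $\bar x_i$.

*Step 1: decomposition.* We have
$$
\mathbb E\langle g-\bar g,x\rangle=\sum_i\beta_i\mathbb E_{\pi_i}\langle g-\bar g_i,x_i\rangle+\sum_i\langle G_i,\bar x_i-\bar x_{i^*}\rangle .
$$
Bound the first sum by $\mathsf H(k)$ and the second by Lemma 3(c). Also,
$$
2\sqrt{R_i\Gamma_i}\,|G_i|\le\beta_i\big(\lambda\Gamma_i+R_i|\bar g_i-\bar g|^2/\lambda\big).
$$
With Lemma 2 and $\sum_i\beta_iR_i=R-S$, this yields
$$
\mathbb E\langle g-\bar g,x\rangle\le\lambda\Phi_P(\mathbb Ex)+\frac2\lambda\big[E_1+E_2+k(R-S)\big], \tag{7}
$$
where
$$
E_1=\sum_i\beta_iR_i\Big(J(\pi_i)+\tfrac12|\bar g_i-\bar g|^2+\lambda^2\Big),\qquad E_2=\lambda\sum_ie_i|G_i| .
$$
To bound these terms, define
$$
\ell(g)=\lambda^2+\log\frac{d\pi}{d\mathcal N(\bar g,I)}(g),\qquad R_\alpha(g)=\sum_i\alpha_i(g)R_i .
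$$
Note that $\mathbb E\ell=J(\pi)+\lambda^2$.

*Step 2: the entropy term.* Since $J(\pi_i)+\frac12|\bar g_i-\bar g|^2=\mathrm{KL}(\pi_i\|\mathcal N(\bar g,I))$,
$$
E_1=\mathbb E[R_\alpha\ell]+\sum_iR_i\,\mathbb E\Big[\alpha_i\log\frac{\alpha_i}{\beta_i}\Big].
$$
Let $\phi(s)=s\log s-s+1\ge0$. If $s\ge0$ and $|s-1|\le\rho$, then $\phi(s)\le(s+2)\kappa$. Indeed, for $s\le2$ we have $\phi(s)\le(s-1)^2\le2\log(1+(s-1)^2)$. For $s\ge2$ we have $\phi(s)\le s\log s\le s\log(1+(s-1)^2)$. Therefore
$$
\mathbb E\Big[\alpha_i\log\frac{\alpha_i}{\beta_i}\Big]=\frac{\mathbb E\phi(m\alpha_i)-\phi(m\beta_i)}m\le\kappa\Big(\beta_i+\frac2m\Big).
$$
Both $\beta$ and the uniform weights lie in $A$, so Lemma 3(a) gives
$$
E_1\le\mathbb E[R_\alpha\ell]+3\kappa R. \tag{8}
$$

*Step 3: the displacement term.* Choose unit vectors $n_i$ with $\langle G_i,n_i\rangle=|G_i|$, and let $X_i=|\langle g-\bar g,n_i\rangle|$. Subtracting a constant from $\alpha_i$ does not change $G_i$. Hence $|G_i|$ is at most each of $\mathbb E[(\alpha_+-\alpha_i)X_i]$ and $\mathbb E[(\alpha_i-\alpha_-)X_i]$. It follows that
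$$
e_i|G_i|\le\mathbb E[q_iX_i],\qquad\text{where } q_i=(\alpha_+-\alpha_i)e_i^++(\alpha_i-\alpha_-)e_i^- .
$$
We have $0\le q_i\le(\alpha_+-\alpha_-)e_i$, and $\sum_iq_i=R-R_\alpha$ by Lemma 3(a).

The inequality $t\le e^t$ gives $\lambda X_i\le\ell+e^{\lambda X_i-\ell}$. Changing measure,
$$
\mathbb E\,e^{\lambda X_i-\ell}\le e^{-\lambda^2}\,\mathbb E_{\mathcal N(\bar g,I)}e^{\lambda X_i}\le2e^{-\lambda^2/2}.
$$
Together with Lemma 3(b), these facts give
$$
E_2\le\mathbb E[(R-R_\alpha)\ell]+\varepsilon(S+\rho R). \tag{9}
$$

Add (8) and (9). The terms containing $R_\alpha$ cancel, and $\varepsilon S\le kS$. The bracket in (7) is therefore at most $R\,(J(\pi)+\lambda^2+k+3\kappa+\varepsilon\rho)$. ∎

**Proof of Theorem 2.** Take $\lambda^2=4\mathcal I$, so that $e^{-\lambda^2/2}\le(2+\tau\rho)^{-2}$. Start from $\mathsf H(\varepsilon)$ on $\mathcal C_0$. By Lemma 4 and induction, every $P\in\mathcal C_\tau$ has $\mathsf H(k)$ with
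$$
k=3\tau\kappa+\varepsilon(1+\tau\rho)\le3\tau\kappa+2\le3\mathcal I .
$$
In (6), let $\pi=\mathcal N(0,I)$, and let $x(g)$ be a vertex of $P$ that maximizes $\langle g,\cdot\rangle$. Then
$$
w(P)\le\frac{\lambda R}4+\frac{14\,\mathcal IR}{\lambda}\le8\sqrt{\mathcal I}\,R .\qquad∎
$$

### B.3 The Intersection of Two Cubes

**Proof of Corollary 2.** Let the $y_j$ be the $2d$ rows of $I$ and $O$, divided by $c_0\sqrt d$. Kashin's theorem gives (4), and $R(K_d)\le4\sqrt d/c_0$.

Vaaler's theorem [20] states that every $d$-dimensional central section of $[-1,1]^n$ has volume at least $2^d$. The map $x\mapsto(x,Ox)$ sends $K_d$ onto such a section and multiplies lengths by $\sqrt2$. Thus $\operatorname{vol}(K_d)\ge2^{d/2}$. Urysohn's inequality then gives
$$
w(K_d)\ge\mathbb E|g|\left(\frac{\operatorname{vol}K_d}{\operatorname{vol}B_2^d}\right)^{1/d}\ge\sqrt{\frac d2}\cdot\sqrt2\cdot\sqrt{\frac d{2\pi e}}\ge\frac d5,
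$$
where $B_2^d$ is the Euclidean unit ball. If $K_d\subseteq tP\subseteq DK_d$, then
$$
d/5\le w(tP)\le8\sqrt{\mathcal I}\,R(tP)\le32D\sqrt{\mathcal Id}/c_0 .\qquad∎
$$

### B.4 Extension to General Divergences

**Proof of Proposition 2.** Let $M(z)$ be the average of $\sigma_A(z)+\sigma_A(-z)$ over all permutations of the coordinates of $z\in\mathbb R^m$. This is a permutation-invariant seminorm that vanishes on constant vectors. Since the draws $u_1,\dots,u_m$ are exchangeable,
$$
\sigma_P(y)+\sigma_P(-y)=\mathbb E\,M\big((\langle y,u_i\rangle)_{i}\big).
$$

Let $\iota$ be a uniformly random involution of $[m]$ with $\lfloor m/2\rfloor$ transpositions, and let $\bar z$ be the mean of the coordinates of $z$. Then $\mathbb E_\iota(z-z\circ\iota)=c_m(z-\bar z\mathbf 1)$, where $c_m=1$ for odd $m$ and $c_m=m/(m-1)$ for even $m$. Hence
$$
M(z)\le\mathbb E_\iota M(z-z\circ\iota)\le2M(z). \tag{10}
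$$

For fixed $\iota$, the quantity $M(z-z\circ\iota)$ is a seminorm $M_\iota$ of the vector of differences within pairs. Changing the sign of one difference amounts to a transposition. So $M_\iota$ depends only on the absolute values of its arguments and is monotone in them.

Let $v_l\in\mathbb R^d$ be the differences of the paired draws. The expected maximum absolute value of at most $m/2$ standard Gaussians is at most $\sqrt{2\log m}$. With (4), this gives
$$
\mathbb E_gM_\iota\big((\langle g,v_l\rangle)_l\big)\le\sqrt{2\log m}\,M_\iota\big((|v_l|)_l\big)\le\sqrt{2\log m}\sum_jM_\iota\big((\langle y_j,v_l\rangle)_l\big).
$$
Average over $\iota$ and the draws, and apply (10). We obtain $2w(P)\le2\sqrt{2\log m}\,R(P)$. The distortion bound follows as in Corollary 2. ∎

## Appendix C: Noise Design Analysis

### C.1 The One-Step Law

**Proof of Lemma 1.** Write $T=T_\omega$. This map is injective because $K$ is bounded. Let $E\subseteq\mathbb R^N$ be its image.

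Let $\psi(s)=\cos(\pi s/2)\mathbf 1\{|s|\le1\}$, so that $\|\psi\|_2=1$ and $\|\psi'\|_2^2=\pi^2/4$. Draw $Z$ from the density $F(z)=\prod_j\psi(z_j)^2$. Let $Z'$ be a conditionally independent copy of $Z$ given the coset $Z+E$. Then
$$
\xi=T^{-1}(Z-Z')/2
$$
is symmetric and satisfies $\|T\xi\|_\infty\le1$. We claim that
$$
\mathbb P\big(\langle y,\xi\rangle\ge\langle y,v\rangle\big)\ge\tfrac18e^{-40|Tv|^2}\qquad\text{whenever }\|Tv\|_\infty\le\tfrac14 . \tag{11}
$$

Let $t=Tv$, $F_\pm(z)=F(z\pm t)$ and $F_0=\min(F_+,F_-)$. For $o\in E^\perp$, let $M(o)=\int_EF(o+e)\,de$. Substitute $Z=o+e+t$ and $Z'=o+e'-t$. The probability in (11) becomes
$$
\int_{M(o)>0}\frac1{M(o)}\iint_{E\times E}F_+(o+e)\,F_-(o+e')\,\mathbf 1\{\langle y,T^{-1}(e-e')\rangle\ge0\}\,de\,de'\,do .
$$
Replace both $F_+$ and $F_-$ by $F_0$. By symmetry in $e,e'$, and then by Cauchy–Schwarz with $\int M=1$, the result is at least
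$$
\frac12\int_{M(o)>0}\frac{\big(\int_EF_0(o+e)\,de\big)^2}{M(o)}\,do\ \ge\ \frac12\Big(\int F_0\Big)^2 .
$$
Cauchy–Schwarz also gives $\int F_0\ge\frac12\big(\int\sqrt{F_+F_-}\big)^2$. Finally,
$$
\int\sqrt{F_+F_-}=\prod_j\Big(1-\tfrac12\|\psi(\cdot+2t_j)-\psi\|_2^2\Big)\ge\prod_j\Big(1-\tfrac{\pi^2}2t_j^2\Big)\ge e^{-10|t|^2}.
$$
This proves (11).

Now let $v$ satisfy (5) with $\langle y,v\rangle>0$, and put $p(s)=\mathbb P(\langle y,\xi\rangle>s)$. By symmetry, $p(s)\le1/2$ for $s>0$, and
$$
\mathbb E\max_{i\le k}\langle y,\xi_i\rangle=\int_0^\infty\big[1-(1-p(s))^k-p(s)^k\big]\,ds .
$$
The integrand is nonnegative and increasing in $p\in[0,1/2]$. Applying (11) to $v/7$ gives $p(s)\ge1/(8k)$ for $s<\langle y,v\rangle/7$. On this range the integrand is at least $1-e^{-1/8}-1/256>1/10$. The expected maximum is therefore at least $\langle y,v\rangle/70$. This also holds trivially when $\langle y,v\rangle\le0$.

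To obtain finite support, round $\xi$ to a finite $\epsilon$-net of $\{x:\|Tx\|_\infty\le1\}$ and multiply by an independent sign. This changes the expected maximum by at most $\epsilon|y|$. The set defined by (5) contains a ball around the origin, so for small $\epsilon$ the bound holds with $100$ in place of $70$. ∎

**Lemma 5.** *Let $\bar\rho$ and $k$ be as in Algorithm 1. For i.i.d. centered real random variables $Y_i$,*
$$
\mathbb E\max_{\alpha\in A}\sum_{i=1}^m\alpha_iY_i\ge\frac{\bar\rho}2\,\mathbb E\max_{i\le k}Y_i .
$$
*Consequently, if $v$ satisfies (5), some law in the DS set around $\mu_{\omega,k}$ has mean $\bar\rho v/200$.*

*Proof.* Since $\rho\le m-1$, we have $k\le m$. Form $\lfloor m/k\rfloor$ disjoint groups of $k$ draws. Together they carry at least half of the uniform weight. In each group, move a fraction $\bar\rho$ of every weight to the largest draw. Each weight changes by at most $\bar\rho(k-1)/m\le\delta$, so the new weights lie in $A$. Taking expectations proves the inequality.

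The attainable means form a compact convex set. Its support function at $y$ is the left side with $Y_i=\langle y,\xi_i\rangle$. Lemma 1 therefore gives the second claim. ∎

### C.2 The Boundary-Adapted Walk

**Proof of Theorem 3.** Define the slacks $s^\pm_{t,j}=1+t\eta b\mp\langle a_j,x_t\rangle$, which start at $1$. Consider one slack $s>0$ and its next value $s'$. We have
$$
s'-s=\eta\big(b\mp\langle a_j,\xi_{t+1}\rangle\big),\qquad|\langle a_j,\xi_{t+1}\rangle|\le\max(b,s).
$$
If $s\le b$, then $s'\ge s$. If $s>b$, then $s'=s(1+z)$ with $z\in[-\eta,2\eta]$. So all slacks stay positive. Since $\tau\eta b\le1/6$, every output lies in $\frac76K$, and hence $P\subseteq\frac76K$.

For the other inclusion, fix $x\in K$ and put
$$
\chi_t=\Big(1+\frac1N\sum_j\omega_{t,j}^{-2}\Big)^{-1/2},\qquad v_t=\frac{b\chi_t}{\bar\rho}\,x .
$$
We check (5). First, $|T_{\omega_t}v_t|^2\le b^2N/\bar\rho^2\le\log k$. If $\bar\rho=1$, then $\omega_{t,j}\ge b$ gives $\|T_{\omega_t}v_t\|_\infty\le1$. If $\bar\rho<1$, then $k=2$, and the same bound follows from $\log2<1$.

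By Lemma 5, there is an adversary under which $\xi_{t+1}$ has conditional mean $b\chi_tx/200$ at every step. Under this adversary, each slack has nonnegative conditional drift. Since $(1+z)^{-2}\le1-2z+8z^2$ for $z\ge-1/2$, in both cases above we get
$$
\mathbb E[s'^{-2}\mid\text{past}]\le(1+32\eta^2)\,s^{-2}\le(1+1/\tau)\,s^{-2}.
$$
Thus $\mathbb E(s^\pm_{t,j})^{-2}\le e$ and $\mathbb E\,\omega_{t,j}^{-2}\le2e$. By Jensen's inequality, $\mathbb E\chi_t\ge(1+2e)^{-1/2}\ge1/3$.

The expected average output is therefore $\Lambda x$, where
$$
\Lambda=\frac{\eta b}{200\,\tau}\sum_{t=1}^\tau\sum_{i=0}^{t-1}\mathbb E\chi_i\ \ge\ \frac{b\sqrt\tau}{7200}.
$$
The nominal law shows that $0\in P$. By convexity, $P\supseteq\frac{b\sqrt\tau}{7200}K$.

It remains to note that $\bar\rho^2\log k\ge\kappa/3$. For $\rho<1$, this follows from $\kappa\le\rho^2$. For $\rho\ge1$, it follows from $1+\rho^2\le1+k^2\le k^3$. Hence $b\sqrt\tau\ge\min\big(1,\sqrt{\tau\kappa/(3N)}\big)$. ∎

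### C.3 Small Radius

**Proof of Proposition 3.** Any values at the leaves can be realized as average outputs, by injecting $\tau$ times the value at the last step and zero before. An affine map of the leaf values acts in the same way on the emulated set. A shallow tree can be padded with single-child nodes. It therefore suffices to describe leaf values on a tree of depth at most $\tau$.

*Case $\tau\rho<40$.* Use one step with law $\mu_{\mathbf 1,2}$. By Lemma 5, $P\supseteq\frac\rho{200}\sqrt{(\log2)/N}\,K$. The noise is centered and lies in $K$, and $\sum_i|\alpha_i-1/m|\le\rho$, so $P\subseteq\rho K$. The distortion is at most $C\sqrt N$, as required.

*Case $\tau\rho\ge40$.* The DS set around a fair coin is an interval $[\frac12-\epsilon,\frac12+\epsilon]$. Lemma 5 with $Y_i=\pm\frac12$ gives $\epsilon\ge\rho/8$. Put $q=\frac{1-2\epsilon}{1+2\epsilon}\le e^{-\rho/4}$.

Suppose a tree has emulated set $P'$, and let $z$ be a point. Add a new root with two equally likely children, whose emulated sets are $\{z\}$ and $z+(P'-z)/(\frac12+\epsilon)$. The new emulated set is
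$$
\bigcup_{t\in[q,1]}\big((1-t)z+tP'\big).
$$
It contains $P'$ and $(1-q)z+qP'$, and it lies in $\operatorname{conv}(P'\cup\{z\})$. Repeat this operation $L=\lceil4/\rho\rceil$ times. If $0\in P'$, the result contains $z/2$, because $q^L\le1/2$.

Start from $\{0\}$ and treat points $z_1,\dots,z_n$ in turn. This gives a tree of depth $nL$ whose emulated set lies between $\frac12\operatorname{conv}\{0,z_1,\dots,z_n\}$ and $\operatorname{conv}\{0,z_1,\dots,z_n\}$.

Take $n=\lfloor(\tau-1)/L\rfloor\ge\tau\rho/20\ge2$. Let the first step draw the list $z_1,\dots,z_n$ i.i.d. from $\mu_{\mathbf 1,n}$, and continue with the corresponding tree. Then $P\subseteq K$. The nominal law of the first step belongs to its DS set, so Lemma 1 gives
$$
P\supseteq\tfrac12\,\mathbb E\operatorname{conv}\{z_1,\dots,z_n\}\supseteq\tfrac1{200}\min\Big(1,\sqrt{(\log n)/N}\Big)K .
$$
Since $\log n\ge c\log(2+\tau\rho)$, the claim follows. ∎

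## Appendix D: Optimal Distortion Analysis

**Proof of Theorem 1.** Distortion is always at least one. Since $\mathcal I\ge\log2$, this proves the lower bound for $N=1$. For $N\ge2$, combine it with Corollary 2 for $d=\lfloor N/2\rfloor$, repeating a constraint if $N$ is odd.

For the upper bound, suppose first that $\rho\ge1$. Then $\log(2+\tau\rho)\le\tau\log(2+\rho)\le2\tau\kappa$. So $\mathcal I\le3\tau\kappa$, and Theorem 3 suffices. If $\rho<1$, one of the two terms of $\mathcal I$ is at least $\mathcal I/2$. Apply Theorem 3 or Proposition 3 accordingly. ∎

**Proof of Corollary 1.** Take $m=2$ and $\delta=1/2$. Then $A(P',P'')=\operatorname{conv}(P'\cup P'')$. Minkowski sums are averages of dilates, so $\mathcal C_\tau$ is exactly the family of polytopes of depth at most $\tau$. Here $\kappa=\log2$ and $\mathcal I=\Theta(\tau)$. The upper bound is Theorem 3, and the lower bound follows from Corollary 2 as above. ∎

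## Appendix E: More Related Works

**Robust reinforcement learning.** The DS set, and its use with injected actuation noise, are due to Zhou et al. [23]. Later work on robust learning with function approximation, such as [14], weakens the assumptions needed for learning and takes the nominal kernel as given. Adversarial training [17] covers a disturbance set by learning a second policy. We know of no earlier analysis of which disturbance sets DS can emulate.

**Limits of nested expectations.** Proposition 1 is a standard averaging argument, of the kind used for differential inclusions [4]. Scaling limits of nested risk measures appear in [19]. For white noise, the emulated sets are instances of the convex bodies generated by sublinear expectations [15], which include expected convex hulls [22]. Random walks steered by a choice between two samples were studied on graphs in [6].

**Lower bounds.** The use of large sections of cubes as obstructions to unconditional structure is due to Figiel and Johnson [5], building on Gordon and Lewis [7]. Proposition 2 adapts that argument, and its special case for zonotopes is classical. Bounding a selected Gaussian average by relative entropy follows Russo and Zou [18]. The new step in Theorem 2 is to combine this entropy with the potential $\Phi$. This gives the sharp dependence on $\tau$ and $\delta$ with no bound on the outputs.

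**Approximation of convex bodies.** The results in [3, 8, 13] measure an approximation by its number of vertices or facets, or by the number of facets of a lift. They do not imply Corollary 2, since emulated sets can have arbitrarily many vertices and facets, and $K_d$ itself has at most $4d$ facets. In the depth model, Valerdi [21] showed that the $d$-simplex has depth $\lceil\log_2(d+1)\rceil$. Bakaev, Brunck and Yehudayoff [1] showed that it cannot be approximated arbitrarily well at smaller depth; see also [2]. Corollary 1 gives a polytope with $O(d)$ facets that needs depth $\Omega(d)$ at every constant distortion, together with a matching upper bound at every distortion.

**Constructions.** Algorithm 1 is modeled on the Dikin walk [10], with a different step law and a moving boundary. The proof of Lemma 1 averages the squared ground state of the cube over parallel sections, an idea borrowed from Lieb's eigenvalue inequality [12].
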